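# SCALARIZED BUDGET ALLOCATION FOR PARETO SET SELECTION: AN EXACT EFFICIENCY CEILING FOR CORRELATED NORMAL OBJECTIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider allocating a simulation budget to identify the Pareto set among finitely many systems, when the event that a dominated system appears non-dominated is approximated using finitely many scalarizing functions. We ask what fraction of the optimal decay rate of the misclassification probability the resulting allocation can guarantee. We answer for normal output with a common covariance matrix, allowing any continuous increasing functions that may depend on the dominated system's own distribution but not on the other systems. For every number of functions, Chebyshev functions anchored at the dominated system are best in the worst case. The supremum of the guarantee is exactly $1-\chi^2$, where $-\chi$ is the most negative correlation between two nonnegatively weighted sums of the objectives, and $\chi=0$ if no correlation is negative. For $d$ independent objectives, guaranteeing a fraction $\eta$ takes $(1-\eta)^{-(d-1)}$ functions, up to factors polynomial in $d$. If the gaps between dominated and Pareto systems lie between $1$ and $\Lambda$ in magnitude, any fixed guarantee strictly between $1-\chi^2$ and $1$ takes $\Theta(\log\Lambda)$ functions.

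## 1 INTRODUCTION

A decision-maker who compares simulated systems on several performance measures usually wants the *Pareto set*, which consists of the systems that no other system dominates. How the simulation budget is divided determines how quickly the probability of reporting the wrong set decays. Following Glynn and Juneja (2004), one seeks the division that maximizes the exponential rate of this decay. With several objectives, the difficult event is *false inclusion*: a dominated system must escape every Pareto system at once, and it may escape each on a different objective.

Feldman, Hunter, and Pasupathy (2015) handle false inclusion by scalarization. They fix a finite set of Chebyshev weights, and they replace false inclusion by the event that the dominated system beats all Pareto systems under one of these weights. They stress that their framework, unlike the MOCBA procedure of Lee et al. (2010), accounts for correlation among the objectives. Their allocation maximizes the rate of the surrogate event, but its performance is governed by the rate of the true one. We ask: *how much of the optimal rate can a scalarized allocation guarantee, and can a better choice of scalarizing functions always make the loss small?*

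Table 1 places this question among existing work, which has since moved away from scalarization. To our knowledge, no earlier paper quantifies what scalarization costs the allocation.

**Table 1:** Approaches to false inclusion when the goal is an asymptotically optimal allocation. There are $r$ systems, $p$ Pareto systems, and $d$ objectives.

| Work | Treatment of false inclusion | Result |
|---|---|---|
| Feldman et al. (2015) | Fixed Chebyshev weights | Optimal allocation for the surrogate |
| Applegate et al. (2020) | Phantom Pareto systems | Exact characterization, and an approximation for many systems |
| Crepon et al. (2024) | Enumeration, identity covariance | Exact rate in $O(rp^d)$ time |
| Kone et al. (2025) | Posterior sampling | Asymptotic optimality at fixed confidence |
| This work | Arbitrary scalarizing functions | Best worst-case efficiency |

For normal output with a common covariance matrix, and functions chosen without reference to the other systems, the answer depends on the signs of the correlations. A fixed set of weights applied at the origin can be arbitrarily inefficient, even when it retrieves the Pareto set (§2). Moving the reference point to the dominated system repairs this, and no other choice of functions has a better worst case (§3). The loss can then be made arbitrarily small if and only if no two objectives are negatively correlated. Otherwise there is a ceiling, which we compute exactly (§4). For example, with two objectives of correlation $-0.8$, the best guarantee is 36% of the optimal rate, however many functions are used.

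Our anchored functions are achievement functions in the sense of Wierzbicki (1980). The closest deterministic result is that of Helfrich et al. (2023), who show that finitely many scalarizing functions cannot approximate every Pareto set within any fixed factor. The covers in §2.2 are relatives of the approximate Pareto sets of Papadimitriou and Yannakakis (2000) and the ratio covers of Compton et al. (2026).

### 1.1 Problem Formulation

Systems $\ell=1,\dots,r$ have mean vectors $y_\ell\in\mathbb R^d$, where $r,d\ge2$ and all objectives are minimized. Vector inequalities hold coordinatewise, and $x<x'$ means strict inequality in every coordinate. Let $\mathcal P$ be the Pareto set. System $\ell$ receives a proportion $\alpha_\ell$ of the budget, and we report the systems whose sample means are non-dominated. We use no indifference zone.

The output is normal with covariance $\Sigma$ (see §1.2). Let $q(u)=\frac12u^\top\Sigma^{-1}u$, and give a configuration $x=(x_1,\dots,x_r)$ of sample means the cost $C_\alpha(x)=\sum_\ell\alpha_\ell\, q(x_\ell-y_\ell)$. The exclusion and inclusion rates are

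$$R_{i\ell}(\alpha)=\inf\{C_\alpha(x):x_\ell\le x_i\},\qquad i\in\mathcal P,\ \ell\ne i,$$

$$R_j(\alpha)=\inf\{C_\alpha(x):\text{no }i\in\mathcal P\text{ has }x_i<x_j\},\qquad j\notin\mathcal P.$$

Apart from ties, the reported set is wrong exactly when the sample means satisfy one of these constraints. Hence the minimum $z(\alpha)$ of all these rates is the decay rate of the misclassification probability (Applegate et al. 2020). Let $z^*$ be the maximum of $z$ on the simplex. The *efficiency* of $\alpha$ is $z(\alpha)/z^*$.

A *scalarizing function* is a continuous $f:\mathbb R^d\to\mathbb R$ such that $f(x)<f(x')$ whenever $x<x'$. Weighted sums and Chebyshev functions, augmented or not and with any reference point, are examples. A *rule* $\mathcal F$ assigns to every mean vector $y$ a nonempty finite family $\mathcal F(y)$ of scalarizing functions. The rule may depend on $\Sigma$. For $j\notin\mathcal P$ and $f\in\mathcal F(y_j)$, let

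$$R_{j,f}(\alpha)=\inf\{C_\alpha(x):f(x_j)\le f(x_i)\text{ for all }i\in\mathcal P\},$$

and let $z_{\mathcal F}$ be the minimum of all the $R_{i\ell}$ and $R_{j,f}$. The scalarized allocation solves

$$\text{Problem Q}(\mathcal F):\quad\text{maximize }z_{\mathcal F}(\alpha)\quad\text{s.t.}\quad\textstyle\sum_\ell\alpha_\ell=1,\ \alpha\ge0.$$

Problem Q of Feldman et al. (2015), without an indifference zone, is the case in which $\mathcal F(y)$ consists of the functions $\max_kw_kx_k$ for $w$ in a fixed set $\mathcal W$. Since $f(x_j)\le f(x_i)$ rules out $x_i<x_j$, we have $z_{\mathcal F}\ge z$. All rates are infima of linear functions of $\alpha$, so they are upper semicontinuous and the maxima exist.

Let $e(\mathcal F)$ be the infimum of the efficiency over all instances with covariance $\Sigma$ and all solutions of Problem Q$(\mathcal F)$. We seek

$$e_N(\Sigma)=\sup\{e(\mathcal F):|\mathcal F(y)|\le N\text{ for all }y\},\qquad e_\infty(\Sigma)=\sup_{\mathcal F}e(\mathcal F).$$

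### 1.2 Assumptions

The following assumptions hold throughout.

**Assumption 1** Replications are independent within and across systems. Those of system $\ell$ are normal with mean $y_\ell$ and a common positive definite covariance matrix $\Sigma$, whose diagonal entries are $\sigma_1^2,\dots,\sigma_d^2$.

**Assumption 2** No two systems have the same mean on any objective.

We also evaluate the rates at unnormalized vectors $\beta\ge0$, and we write $|\beta|=\sum_\ell\beta_\ell$. The rates are nondecreasing and homogeneous of degree one in $\beta$. If $y_{\ell k}>y_{ik}$, then every configuration with $x_{\ell k}\le x_{ik}$ satisfies

$$C_\beta(x)\ge\min(\beta_i,\beta_\ell)\,(y_{\ell k}-y_{ik})^2/(4\sigma_k^2).\tag{1}$$

In particular, $z^*>0$.

By homogeneity, if $\alpha$ solves Problem Q$(\mathcal F)$, then $\beta=\alpha/z_{\mathcal F}(\alpha)$ minimizes $|\beta|$ subject to $z_{\mathcal F}(\beta)\ge1$. We call such a $\beta$ *minimal*. The efficiency of $\alpha$ equals

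$$z(\beta)\,T^*/|\beta|,\qquad\text{where }T^*=1/z^*=\min\{|\beta'|:z(\beta')\ge1\}.\tag{2}$$

## 2 CHEBYSHEV SCALARIZATION AND THE REFERENCE POINT

In this section, we show that the guarantee of a Chebyshev rule depends on where its weights are applied.

### 2.1 Weights Applied at the Origin

Feldman et al. (2015) take the weight set fine enough to retrieve the Pareto set. Proposition 1 shows that retrieval alone gives no guarantee.

**Proposition 1** Let $\Sigma$ be the identity, and let $\mathcal W\subset(0,\infty)^d$ be finite and nonempty. For every $\epsilon\in(0,1/4]$, there is an instance with three systems and positive means such that $\mathcal W$ retrieves $\mathcal P$, but every solution of the scalarized problem has efficiency at most $96\epsilon^2$.

*Proof.* Choose $L$ with $w_1(L-1)\ge3w_k$ for all $w\in\mathcal W$ and $k\ge2$. Let

$$y_1=(L,1,\dots,1),\quad y_2=y_1+(1,\epsilon,\dots,\epsilon),\quad y_3=y_1+(\epsilon,1,\dots,1).$$

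Within sup-norm distance $1/4$ of any of these means, the maximum in $\max_kw_kx_k$ is attained at $k=1$. Thus every weight retrieves $\mathcal P=\{1\}$.

Let $\beta$ be minimal. Raising the first coordinate of system 1 by $\epsilon$ gives $1\le R_{3,f}(\beta)\le\beta_1\epsilon^2/2$, so $\beta_1\ge2/\epsilon^2\ge32$. The constraints in $R_{2,f}$ and $R_{12}$ require system 1 or system 2 to move by more than $1/4$. These rates are therefore at least $\min(\beta_1,\beta_2)/32$. No other rate in $z_{\mathcal F}$ involves $\beta_2$, so minimality gives $\beta_2\le32$.

Lowering the second coordinate of system 2 by $\epsilon$ now gives $z(\beta)\le16\epsilon^2$. By (1), $T^*\le12/\epsilon^2$. Since $|\beta|\ge2/\epsilon^2$, the claim follows from (2). ∎

### 2.2 Weights Applied at the Dominated System

Let $E=\{u:q(u)\le1\}$. The cost to a system of improving by at least $u\in\mathbb R^d$ is

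$$J(u):=\min_{x\ge u}q(x)=\max_{\lambda\ge0}\Big\{\lambda^\top u-\tfrac12\lambda^\top\Sigma\lambda\Big\}=\max_{\lambda\ge0,\,\lambda\ne0}\frac{(\lambda^\top u)_+^2}{2\lambda^\top\Sigma\lambda},\tag{3}$$

by quadratic programming duality. The function $\sqrt J$ is continuous, nondecreasing, convex, and positively homogeneous, hence subadditive. Further, $J(u)=0$ exactly when $u\le0$, and $J(u)\le1$ exactly when $u$ lies below a point of $E$.

Fix $j\notin\mathcal P$. Call a configuration *separated at $u$* if $x_j\le y_j-u$ and no $i\in\mathcal P$ has $x_i<y_j-u$. Each Pareto system needs to cross the threshold in only one coordinate, so the least cost of such a configuration is

$$\Phi_j(u)=\alpha_jJ(u)+\sum_{i\in\mathcal P}\alpha_i\min_k\frac{(y_{jk}-y_{ik}-u_k)_+^2}{2\sigma_k^2}.$$

A configuration satisfies the constraint in $R_j$ exactly when it is separated at some $u$. Hence $R_j=\inf_u\Phi_j(u)$, a representation that Crepon et al. (2024) use for identity covariance.

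For $b\in\mathbb R^d$ and $v>0$, define the Chebyshev function

$$f_{b,v}(x)=\max_k\,(x_k-y_{jk}+b_k)/v_k .$$

We call it *anchored* if $b=0$. A configuration is separated at $b+tv$ exactly when $f_{b,v}(x_j)\le-t\le f_{b,v}(x_i)$ for all $i\in\mathcal P$. Therefore

$$R_{j,f_{b,v}}(\alpha)=\inf_{t\in\mathbb R}\Phi_j(b+tv).\tag{4}$$

Thus the non-convex inner problem of Feldman et al. (2015) is a search over one variable. For an anchored function, only $t\ge0$ matters, and the objective is piecewise quadratic with $O(|\mathcal P|d)$ pieces.

Call a finite set $V\subset(0,\infty)^d$ a *$\rho$-cover* if $J(v)\le\rho$ for all $v\in V$ and every point of $E$ lies below some $v\in V$. Necessarily $\rho\ge1$, since $\max_EJ=1$. Lemma 1 turns covers into guarantees.

**Lemma 1** Let $\rho\ge1$.

- (i) Suppose that on a given instance, for all $\alpha$, $j\notin\mathcal P$, and $u$, some $f\in\mathcal F(y_j)$ has $R_{j,f}(\alpha)\le\rho\,\Phi_j(u)$. Then every solution of Problem Q$(\mathcal F)$ has efficiency at least $1/\rho$.
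- (ii) If $V$ is a $\rho$-cover, then the anchored rule $\{f_{0,v}:v\in V\}$ has $e(\mathcal F)\ge1/\rho$.

*Proof.* In (i), we have $z\le z_{\mathcal F}\le\rho z$. A solution $\alpha$ therefore satisfies $\rho z(\alpha)\ge\max z_{\mathcal F}\ge z^*$.

For (ii), fix $u$ and let $t=\sqrt{J(u)}$. Some $v\in V$ has $u\le tv$. Indeed, if $t>0$ then $u/t$ lies below a point of $E$, and if $t=0$ then $u\le0$. Now $J(tv)\le\rho J(u)$, and the sum in $\Phi_j$ is nonincreasing in $u$. Thus $\Phi_j(tv)\le\rho\Phi_j(u)$, and (4) and part (i) apply. ∎

## 3 OPTIMALITY AMONG ALL SCALARIZATIONS

Let $\rho_N$ be the infimum of the $\rho$ for which there is a $\rho$-cover with at most $N$ points. Theorem 1 states that no choice of scalarizing functions improves on Lemma 1(ii).

**Theorem 1** Under Assumptions 1 and 2, $e_N(\Sigma)=1/\rho_N$ for every $N\ge1$, and $e_\infty(\Sigma)=1/\inf_N\rho_N$. Both suprema are approached by anchored Chebyshev rules.

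To prove the theorem, we associate a nondecreasing path with each scalarizing function. We then show that an improvement lying below none of the paths yields instances of low efficiency.

### 3.1 Construction of Hard Instances

Fix a rule $\mathcal F$, a number $\rho\ge1$, and a bound $M\in(0,\infty]$. Our instances have one dominated system, with mean $0$. It is convenient to reverse signs, so let $\mathcal G$ consist of the scalarizing functions $g(x)=-f(-x)$ for $f\in\mathcal F(0)$.

Call a scale $c>0$ *admissible* if $\|x\|_\infty<M$ whenever $q(x)\le\rho c^2$. For admissible $c$, let

$$m_g(c)=\max\{g(x):q(x)\le\rho c^2\},$$

and let $\pi_g(c)\in[-\infty,\infty)^d$ be the coordinatewise infimum of the set

$$\{\xi\in\mathbb R^d:\ g(\xi)\ge m_g(c),\ \xi\le M\mathbf 1\}.$$

This set shrinks as $c$ grows, and it contains the point at which $m_g(c)$ is attained. Consequently,

$$\pi_g(c)\text{ is nondecreasing in }c,\quad\text{and}\quad J(\pi_g(c))\le\rho c^2\text{ whenever }\pi_g(c)\text{ is finite}.\tag{5}$$

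**Lemma 2** Let $c$ be admissible, and let $u\in cE$ have no zero coordinate and at least one positive coordinate. Suppose that $u\le\pi_g(c)$ fails for every $g\in\mathcal G$. Then there are instances with $2d+1$ systems, indexed by $\epsilon\downarrow0$, on which every solution of Problem Q$(\mathcal F)$ has efficiency at most $1/\rho+o(1)$. In these instances, for all $j\notin\mathcal P$, $i\in\mathcal P$, and $k$,

$$\min_l|u_l|-1\le|y_{jk}-y_{ik}|\le M+2 .$$

*Proof.* For each $g$, choose $\xi_g\le M\mathbf 1$ and an index $k(g)$ such that $g(\xi_g)\ge m_g(c)$ and the $k(g)$th coordinate of $\xi_g$ is less than $u_{k(g)}$. If $M=\infty$, replace it by a finite number large enough that $c$ remains admissible and all $\xi_g\le M\mathbf 1$. Note that $\|u\|_\infty<M$.

Let $b^k$ have $k$th coordinate $u_k$ and all other coordinates $M+k/d$. Then $b^{k(g)}>\xi_g$, so

$$g(b^{k(g)})>m_g(c)\quad\text{for all }g\in\mathcal G.\tag{6}$$

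Let $h=(1,-1,\dots,-1)$. The instance consists of a system $j$ with mean $0$ and, for each $k$, a pair of *twins* with means $-b^k$ and $-b^k-\epsilon h$. For small $\epsilon$, Assumption 2 and the stated bounds on the gaps hold. No twin is dominated, and $j$ is strictly dominated by the system with mean $-b^k$ whenever $u_k>0$. Thus the $2d$ twins form $\mathcal P$. Let $\beta$ be minimal.

*Step 1: the twins are sampled heavily.* Moving a Pareto system $i$ to the mean of its twin $i'$ gives $1\le R_{ii'}(\beta)\le\beta_i\epsilon^2q(h)$. Hence $\beta_i\ge1/(\epsilon^2q(h))$ for all $i\in\mathcal P$, and $|\beta|\to\infty$.

*Step 2: $\beta_j\le1/(\rho c^2)$ for small $\epsilon$.* Let $\beta'$ agree with $\beta$ except that $\beta'_j=1/(\rho c^2)$. Consider any configuration with $C_{\beta'}(x)\le1$. Then $q(-x_j)\le\rho c^2$, and by Step 1 each Pareto system lies within $O(\epsilon)$ of the corresponding $-b^k$.

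Given $f\in\mathcal F(0)$ and its associated $g$, let $i$ be the system with mean $-b^{k(g)}$. By (6) and continuity, for small $\epsilon$,

$$f(x_j)=-g(-x_j)\ge-m_g(c)>-g(-x_i)=f(x_i).$$

So the constraint in $R_{j,f}$ fails. The constraint $x_j\le x_i$ also fails for every $i\in\mathcal P$, because $x_i$ has a coordinate below $-M$ while $\|x_j\|_\infty<M$. Thus $R_{j,f}(\beta')\ge1$ and $R_{ij}(\beta')\ge1$. The remaining rates in $z_{\mathcal F}$ do not involve system $j$, so $z_{\mathcal F}(\beta')\ge1$. Minimality gives $\beta_j\le\beta_j'$.

*Step 3: the true rate is small.* Both twins $i$ in the $k$th pair have $y_{jk}-y_{ik}\le u_k+\epsilon$. The sum in $\Phi_j(u+\epsilon\mathbf 1)$ therefore vanishes. Since $J(u)\le c^2$,

$$z(\beta)\le R_j(\beta)\le\beta_jJ(u+\epsilon\mathbf 1)\le1/\rho+o(1).$$

*Step 4: a correct allocation costs little more.* System $j$ is strictly dominated by a system whose mean does not depend on $\epsilon$. By (1), there is a constant $K$, independent of $\epsilon$, with $R_j(\beta+K\mathbf 1)\ge1$. All exclusion rates at $\beta$ are already at least one. Hence $T^*\le|\beta|+(2d+1)K$, and $T^*/|\beta|\le1+o(1)$ by Step 1.

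The lemma follows from (2). ∎

### 3.2 Proof of Theorem 1

Lemma 1(ii) gives $e_N\ge1/\rho_N$. For both converse statements, it suffices to show that $|\mathcal F(0)|\le N$ and $e(\mathcal F)>1/\rho$ together imply $\rho_N\le\rho$. Take $M=\infty$, so that every scale is admissible.

By Lemma 2, every $u\in cE$ with no zero coordinate and some positive coordinate lies below some $\pi_g(c)$. The set of points lying below some $\pi_g(c)$ is closed, so it contains every point of $cE$ with a positive coordinate. It also contains every $u\le0$, since such a point lies below a small positive vector. Thus it contains all of $cE$.

Only the finite vectors $\pi_g(c)$ lie above any point. By (5), the set of $g$ for which $\pi_g(c)$ is finite grows with $c$. It therefore equals a fixed set $\mathcal G_0$ for all $c\ge c_0$, for some $c_0$.

Fix $\epsilon>0$. For $g\in\mathcal G_0$ and $c$ large enough,

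$$\pi_g(c)/c\ge\pi_g(c_0)/c>-\epsilon\mathbf 1 .$$

The points $\pi_g(c)/c+\epsilon\mathbf 1$, for $g\in\mathcal G_0$, are then positive, and every point of $E$ lies below one of them. By (5) and subadditivity, they form a $\big(\sqrt\rho+\epsilon\sqrt{J(\mathbf 1)}\big)^2$-cover with at most $N$ points. Letting $\epsilon\downarrow0$ gives $\rho_N\le\rho$. ∎

## 4 THE EFFICIENCY CEILING

Theorem 1 reduces our question to the geometry of the ellipsoid $E$. We first evaluate $e_\infty$ and $e_1$. We then determine how many functions are needed to approach the ceiling, and how many are needed to exceed it on restricted instances.

### 4.1 The Value of the Ceiling

Define

$$\chi=\max\Big\{0,\ -\min_{a,b}\frac{a^\top\Sigma b}{\sqrt{a^\top\Sigma a}\,\sqrt{b^\top\Sigma b}}\Big\},$$

where $a$ and $b$ range over nonzero nonnegative vectors. The ratio is the correlation between two weighted sums of one system's output. We have $\chi<1$, and $\chi=0$ exactly when $\Sigma$ has no negative entry.

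**Theorem 2** Under Assumptions 1 and 2, the following hold.

- (i) $e_\infty(\Sigma)=1-\chi^2$. In particular, $e_\infty(\Sigma)=1$ if and only if no two objectives are negatively correlated.
- (ii) $e_1(\Sigma)=\min\{\lambda^\top\Gamma\lambda:\lambda\ge0,\ \sum_k\lambda_k=1\}$, where $\Gamma$ is the correlation matrix of $\Sigma$.

*Proof.* (i) Let $u^+$ be the coordinatewise positive part of $u$, and let $\gamma=\max_{u\in E}J(u^+)$. A positive vector above $u$ is also above $u^+$, so every $\rho$-cover has $\rho\ge\gamma$. Conversely, the open sets $\{x:x<u^++\epsilon\mathbf 1\}$, for $u\in E$, cover the compact set $E$. A finite subcover gives a $\big(\sqrt\gamma+\epsilon\sqrt{J(\mathbf 1)}\big)^2$-cover. Hence $\inf_N\rho_N=\gamma$.

For $\lambda\ge0$, we have $\lambda^\top u^+=\max_{0\le a\le\lambda}a^\top u$. Also $\max_{u\in E}a^\top u=\sqrt{2a^\top\Sigma a}$. Substituting in (3) gives

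$$\gamma=\max_{0\le a\le\lambda,\ \lambda\neq0}\frac{a^\top\Sigma a}{\lambda^\top\Sigma\lambda}.$$

Write $\lambda=a+tb$, with $a$ and $b$ nonzero and nonnegative and $t\ge0$. Let $s$ be the correlation associated with $a$ and $b$. Then

$$\min_{t\ge0}\frac{(a+tb)^\top\Sigma(a+tb)}{a^\top\Sigma a}=1-\min(s,0)^2 .$$

Minimizing over $a$ and $b$ gives $1/\gamma=1-\chi^2$.

(ii) The least vector lying above all of $E$ is $\sqrt2\,\sigma$, where $\sigma=(\sigma_1,\dots,\sigma_d)$. By (3), $\rho_1=J(\sqrt2\,\sigma)=\max_{\lambda\ge0,\lambda\neq0}(\lambda^\top\sigma)^2/\lambda^\top\Sigma\lambda$. Rescaling each $\lambda_k$ by $\sigma_k$ gives the formula. ∎

For two objectives, $\chi$ is the negative part of their correlation. With more objectives, weak correlations accumulate. If four objectives have pairwise correlations $-1/4$, then two disjoint sums of two standardized objectives have correlation $-2/3$, so $e_\infty\le5/9$. For independent objectives, part (ii) gives $e_1=1/d$.

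### 4.2 Approaching the Ceiling

We use the following theorem of Rogers (1957). There is a number $\theta_d=O(d\log d)$ such that, for every convex body in $\mathbb R^d$, some periodic family of its translates covers $\mathbb R^d$ with density at most $\theta_d$. For $N>d\theta_d$, let

$$\tau_N=1-(d\theta_d/N)^{1/(d-1)}.$$

Theorem 3 states that the gap to the ceiling is $O(N^{-1/(d-1)})$, and that this order is exact for independent objectives.

**Theorem 3** Under Assumptions 1 and 2, the following hold.

- (i) For every $\Sigma$ and $N>d\theta_d$, we have $e_N(\Sigma)\ge(1-\chi^2)\tau_N^2$.
- (ii) If $\Sigma$ has no negative entry and $N>d\theta_d$, then $e_N(\Sigma)\ge\tau_N$.
- (iii) If $\Sigma$ is diagonal and $N\ge1$, then $e_N(\Sigma)\le1-\big(N\sqrt{12d}\big)^{-1/(d-1)}$.

For independent objectives and any $\eta\in(0,1)$, efficiency $\eta$ therefore requires at least $(12d)^{-1/2}(1-\eta)^{-(d-1)}$ functions. At most $d\theta_d(1-\eta)^{-(d-1)}$ anchored Chebyshev functions suffice. Neither count involves the number of systems or the size of the Pareto set.

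Parts (i) and (ii) rest on Lemma 3, whose proof adapts the averaging argument of Rogers and Zong (1997).

**Lemma 3** Let $H$ be continuous, convex, nondecreasing, and positively homogeneous of degree one on $[0,\infty)^d$, and positive except at $0$. For $\kappa>1$, there are at most $d\theta_d(\kappa/(\kappa-1))^{d-1}$ points $a>0$ with $H(a)\le\kappa$ such that every $b\ge0$ with $H(b)\le1$ lies below one of them.

*Proof.* Let $B=\{b\ge0:H(b)\le1\}$. Cover $\mathbb R^d$ periodically by sets $a-(\kappa-1)B$ with density at most $\theta_d$, and shift the covering uniformly at random over one period. Keep the points $a$ whose sets meet $\{H=1\}$. Every point of $B$ lies below a point of $\{H=1\}$, and hence below a kept point.

A kept point has the form $s+(\kappa-1)b$ with $H(s)=1$ and $b\in B$. It thus lies in $\{a\ge0:1\le H(a)\le\kappa\}$, which has volume $(\kappa^d-1)\operatorname{vol}B$. The expected number of kept points is at most

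$$\theta_d\frac{\kappa^d-1}{(\kappa-1)^d}\le d\theta_d\Big(\frac{\kappa}{\kappa-1}\Big)^{d-1}.$$

Almost surely no kept point has a zero coordinate, so some shift has all the required properties. ∎

*Proof of Theorem 3.* Let $\kappa=1/\tau_N$, so that Lemma 3 supplies at most $N$ points. Let $\gamma=1/(1-\chi^2)$, as in the proof of Theorem 2.

(i) Take $H=\sqrt{J/\gamma}$. Since $H(u^+)\le1$ for $u\in E$, the points form a $\gamma\kappa^2$-cover.

(ii) Take $H(a)=J(\sqrt{a_1},\dots,\sqrt{a_d})$. For $a>0$, substituting $\lambda_k=\mu_k\sqrt{a_k}$ in (3) gives

$$H(a)=\max_{\mu\ge0}\Big\{\sum_k\mu_ka_k-\tfrac12\sum_{k,l}\Sigma_{kl}\,\mu_k\mu_l\sqrt{a_ka_l}\Big\}.$$

Each $\sqrt{a_ka_l}$ is concave and each $\Sigma_{kl}\ge0$, so $H$ is convex. Convexity extends to the boundary by continuity, and the other hypotheses of Lemma 3 are immediate. Here $\gamma=1$, so the coordinatewise square of $u^+$ has $H\le1$ for every $u\in E$. The coordinatewise square roots of the points from Lemma 3 therefore form a $\kappa$-cover.

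(iii) Let $\rho>\rho_N$ and $\nu=\rho-1>0$. Apply the map $a_k=v_k^2/(2\sigma_k^2)$ to a $\rho$-cover with at most $N$ points. We obtain a set $\mathcal A$ of at most $N$ positive points, each with $\sum_ka_k\le\rho$, such that every $b\ge0$ with $\sum_kb_k\le1$ lies below one of them.

Let $X_1,\dots,X_d$ be independent. Each equals $0$ with probability $\nu/\rho$, and is otherwise exponential with mean $\rho$. Since $1/\nu-1/\rho=1/(\nu\rho)$, for $s\ge0$ we have

$$\mathbb E\big[e^{X_k/\nu};\,X_k\le s\big]=\frac\nu\rho+\frac1{\rho^2}\int_0^se^{x/(\nu\rho)}\,dx=\frac\nu\rho\,e^{s/(\nu\rho)}.$$

Let $S=\sum_kX_k$ and $t>0$. If $S\le t$, then $X\le ta$ for some $a\in\mathcal A$. A union bound and independence give

$$\mathbb E\big[e^{S/\nu};\,S\le t\big]\le N(\nu/\rho)^d\,e^{t/\nu}.$$

Let $X_0$ be an independent exponential variable with mean $\nu$. The density of $S+X_0$ at $t$ is $\nu^{-1}e^{-t/\nu}\,\mathbb E[e^{S/\nu};S\le t]$. It is thus bounded by $D=N(\nu/\rho)^{d-1}/\rho$.

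A density bounded by $D$ has variance at least $1/(12D^2)$, the uniform density being extremal. On the other hand,

$$\operatorname{Var}(S+X_0)=d(2\rho-1)+\nu^2=\rho^2+(d-1)(2\rho-1)\le d\rho^2 .$$

Hence $N(1-1/\rho)^{d-1}\ge(12d)^{-1/2}$. Let $\rho\downarrow\rho_N$ and apply Theorem 1. ∎

For diagonal $\Sigma$, a simplex lattice gives explicit weights. Fix an integer $n\ge d$, and use $v_k=\sigma_k\sqrt{m_k}$ for all positive integer vectors $m$ summing to $n$. If $b\ge0$ sums to one, then the integers $\max\{1,\lceil(n-d+1)b_k\rceil\}$ sum to at most $n$. After a common rescaling, these $\binom{n-1}{d-1}$ vectors therefore form an $n/(n-d+1)$-cover. With three independent objectives and $n=20$, the resulting 171 functions guarantee 90% efficiency on every instance.

### 4.3 Exceeding the Ceiling on Restricted Instances

Under negative correlation, the cheapest way to improve on one objective involves getting worse on another. Such displacements at different scales are incomparable, whereas each path $\pi_g$ is nondecreasing. One may therefore hope to exceed the ceiling when the range of scales is known.

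Say that an instance has *spread at most $\Lambda$* if $1\le|y_{jk}-y_{ik}|\le\Lambda$ for all $j\notin\mathcal P$, $i\in\mathcal P$, and $k$. Gaps between two Pareto systems are not restricted. Let $N(\eta,\Lambda)$ be the least $N$ for which some rule with at most $N$ functions per system guarantees efficiency $\eta$ on all such instances. The rule may depend on $\Lambda$.

**Theorem 4** Under Assumptions 1 and 2, fix $\Sigma$ and $\eta\in(0,1)$, and let $\Lambda\to\infty$. If $\eta<1-\chi^2$, then $N(\eta,\Lambda)$ is bounded. If $\eta>1-\chi^2$, then $N(\eta,\Lambda)=\Theta(\log\Lambda)$, with constants depending on $\Sigma$ and $\eta$.

*Proof.* The first claim follows from Theorems 1 and 2. Suppose that $\eta>1-\chi^2$.

*Lower bound.* Choose $\rho$ with $1/\eta<\rho<\gamma$. Choose $u\in E$ with no zero coordinate and $J(u^+)>\rho$. By continuity, there is $\omega\in(0,1)$ with $J(\max(u,\omega u))>\rho$, where the maximum is coordinatewise.

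Let $M=\Lambda-2$, and let $c_s=2\omega^{-s}/\min_k|u_k|$ for $s=0,1,\dots$. The number of admissible scales $c_s$ is $\Omega(\log\Lambda)$. For each of them, the instances that Lemma 2 would build from $c_su$ have spread at most $\Lambda$. A rule that guarantees $\eta>1/\rho$ must therefore have some $g_s\in\mathcal G$ with $c_su\le\pi_{g_s}(c_s)$.

Suppose that $g_{s'}=g_s=g$ for some $s'<s$. By (5), $\pi_g(c_s)$ lies above both $c_su$ and $c_{s'}u$. Since $c_{s'}\le\omega c_s$, it lies above $c_s\max(u,\omega u)$. Then $J(\pi_g(c_s))>\rho c_s^2$, contradicting (5). The functions $g_s$ are thus distinct.

*Upper bound.* Let $\kappa=\eta^{-1/2}$. By compactness, there is a finite $V\subset\mathbb R^d$ with $J\le\kappa$ on $V$ such that every point of $E$ lies below a point of $V$. Let $t_0=(1-1/\kappa)/(\sqrt2\max_k\sigma_k)$. Let $\mathcal T$ consist of the numbers $t_0\kappa^{s/2}$, for $s=0,1,\dots$, up to the first that is at least $\sqrt{J(\Lambda\mathbf 1)}$.

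Use the functions $f_{b,\mathbf 1}$ for $b$ in

$$\mathcal B=\{0,\Lambda\mathbf 1\}\cup\{tv:t\in\mathcal T,\ v\in V\},$$

which has $O(\log\Lambda)$ points. By (4) and Lemma 1(i), it suffices to find, for each $u$, some $b\in\mathcal B$ with $\Phi_j(b)\le\kappa^2\Phi_j(u)$.

- If $J(u)>J(\Lambda\mathbf 1)$, take $b=\Lambda\mathbf 1$. The sum in $\Phi_j(b)$ vanishes, so $\Phi_j(b)\le\Phi_j(u)$.
- If $t_0^2\le J(u)\le J(\Lambda\mathbf 1)$, choose $t\in\mathcal T$ with $J(u)\le t^2\le\kappa J(u)$ and $v\in V$ with $u\le tv$. Then $J(tv)\le\kappa^2J(u)$, and $b=tv$ works.
- If $J(u)<t_0^2$, then $u_k\le\sqrt{2J(u)}\,\sigma_k\le1-1/\kappa$ for all $k$. Each gap $\Delta=y_{jk}-y_{ik}$ is either negative or at least one, so $\Delta_+\le\kappa(\Delta-u_k)_+$. Thus $b=0$ works. ∎

## 5 CONCLUDING REMARKS

For normal output, scalarization can capture nonnegative correlation as accurately as desired, with a number of functions that does not grow with the problem. The weights should be applied at each dominated system rather than at the origin. Under negative correlation, the best guarantee is $1-\chi^2$, and exceeding it takes a number of functions logarithmic in the range of the gaps.

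Our upper bounds on efficiency are worst-case statements about solutions of Problem Q$(\mathcal F)$, and their proofs use Pareto systems that are close together. They do not apply to families chosen after inspecting the Pareto systems, or to methods that avoid scalarization. As in Feldman et al. (2015), the allocations are functions of the true parameters, and we have not analyzed sequential versions that estimate them. We also leave open the boundary case $\eta=1-\chi^2$ in Theorem 4 and the form of the ceiling for non-normal output.

## REFERENCES

Applegate, E. A., G. Feldman, S. R. Hunter, and R. Pasupathy. 2020. "Multi-Objective Ranking and Selection: Optimal Sampling Laws and Tractable Approximations via SCORE". *Journal of Simulation* 14 (1): 21–40.

Compton, S., G. Lugosi, J. Mourtada, J. Qian, and N. Zhivotovskiy. 2026. "Ratio Covers of Convex Sets and Optimal Mixture Density Estimation". arXiv:2602.16142.

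Crepon, É., A. Garivier, and W. M. Koolen. 2024. "Sequential Learning of the Pareto Front for Multi-Objective Bandits". In *Proc. of AISTATS 2024*. arXiv:2501.17513.

Feldman, G., S. R. Hunter, and R. Pasupathy. 2015. "Multi-Objective Simulation Optimization on Finite Sets: Optimal Allocation via Scalarization". In *Proc. of the 2015 Winter Simulation Conference*.

Glynn, P. W., and S. Juneja. 2004. "A Large Deviations Perspective on Ordinal Optimization". In *Proc. of the 2004 Winter Simulation Conference*, 577–585.

Helfrich, S., A. Herzel, S. Ruzika, and C. Thielen. 2023. "Using Scalarizations for the Approximation of Multiobjective Optimization Problems: Towards a General Theory". arXiv:2305.15173.

Kone, C., M. Jourdan, and E. Kaufmann. 2025. "Pareto Set Identification with Posterior Sampling". In *Proc. of AISTATS 2025*. arXiv:2411.04939.

Lee, L. H., E. P. Chew, S. Teng, and D. Goldsman. 2010. "Finding the Non-Dominated Pareto Set for Multi-Objective Simulation Models". *IIE Transactions* 42: 656–674.

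Papadimitriou, C. H., and M. Yannakakis. 2000. "On the Approximability of Trade-Offs and Optimal Access of Web Sources". In *Proc. of the 41st Annual Symposium on Foundations of Computer Science*, 86–92.

Rogers, C. A. 1957. "A Note on Coverings". *Mathematika* 4: 1–6.

Rogers, C. A., and C. Zong. 1997. "Covering Convex Bodies by Translates of Convex Bodies". *Mathematika* 44: 215–218.

Wierzbicki, A. P. 1980. "The Use of Reference Objectives in Multiobjective Optimization". In *Multiple Criteria Decision Making Theory and Application*, edited by G. Fandel and T. Gal, 468–486. Springer.
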